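# A SHORT CONVERGENCE PROOF FOR THE NEWTON–GALERKIN METHOD IN DENSITY ESTIMATION WITH GAUSSIAN PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorems of Griebel and Hegland for the Newton–Galerkin method in maximum a posteriori density estimation. As in their work, the domain has finite measure and the Cameron–Martin space is continuously embedded in the bounded continuous functions. The damped method is shown to converge from every starting point in the trial space if the step sizes stay uniformly inside the descent interval. The undamped method converges quadratically if the first correction is small and the Galerkin errors satisfy an accuracy condition. The original constants are retained. The proof uses Taylor's theorem in one variable, and the existence of the minimizer is one of its conclusions.

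**Key words.** penalized likelihood, Newton–Galerkin method, damping, quadratic convergence

**AMS subject classifications.** Primary, 65K10; Secondary, 65J15, 62G07

## 1. Introduction.

> … the great watershed in optimization isn't between linearity and nonlinearity, but convexity and nonconvexity.
>
> *R. T. Rockafellar, "Lagrange Multipliers and Optimality"* [1].

Density estimation by penalized likelihood illustrates Rockafellar's remark well. Its equations are nonlinear and nonlocal, but they come from a uniformly convex functional. The approach goes back to Good and Gaskins [2] and Leonard [3], and its maximum a posteriori (MAP) interpretation was studied by Hegland [4].

Griebel and Hegland [5] proposed to compute the estimator by a Newton–Galerkin method. Their main result on this method has two parts: descent and global convergence with damping [5, Thm. 2], and quadratic convergence without damping under smallness and accuracy conditions [5, Thm. 3]. They first obtain a minimizer from convex analysis [6]. They then establish Fréchet differentiability of the gradient, derive Lipschitz conditions for its derivative, and check that level sets are closed and bounded. The convergence itself is taken from the affine conjugate Newton theory of Deuflhard and Weiser [7, 8, 9].

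Two other lines of work are close. The theory of self-concordance of Nesterov and Nemirovskii [10] was adapted to logistic losses by Bach [11] and developed further in [12, 13]. It integrates a differential inequality between second and third derivatives, and leads to other step sizes and thresholds. For strongly monotone equations, Heid and Wihler [14] and Heid, Praetorius, and Wihler [15] use the decrease of the energy. With the constant $\kappa>1$ introduced below, the step size condition of [14] reads $\sup_k\lambda_k<2/\kappa$, whereas the interval allowed in [5] approaches $(0,2)$.

Here we prove both parts of the result of [5] from two short lemmas. The first bounds a centered third moment. The second places a parabola below the functional. This parabola bounds the functional from below, traps all later damped iterates near the current one, and identifies the limit as the unique minimizer. No existence theorem for convex minimization, compactness argument, operator derivative, or abstract Newton theorem is needed.

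The individual devices have precedents. The cubic descent polynomial and the recursion for the corrections are due to Deuflhard and Weiser. Restriction to lines and control of the minimizer by the Newton decrement are familiar from [10, 11]. The third moment bound is the one behind the generalized self-concordance of exponential families; see [13, Ex. 1]. Our linear rate follows the argument of Polyak [16]; compare also [15]. The contribution is a short arrangement of these ideas which yields the full statements of [5].

We proceed in three steps. Section 2 contains the setting and the two lemmas. Section 3 proves the convergence theorems. Section 4 deduces well posedness and a bound for the discretization error.

## 2. Properties of the functional $j(u)$.

Let $T\subset\mathbb R^d$ have finite positive measure, and let $x_1,\dots,x_n\in T$ be the data. Let $H$ be a real Hilbert space of continuous functions on $T$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We assume throughout that, for some $C_H>0$,

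$$\|v\|_\infty\le C_H\|v\|,\qquad v\in H, \tag{1}$$

and we put $\kappa=1+C_H^2$. In [5], $H$ is the Cameron–Martin space of the prior, and (1) follows from the assumed boundedness of its reproducing kernel. Set

$$\gamma(u)=\log\int_T e^{u(x)}\,dx,\qquad f_u=e^{u-\gamma(u)}.$$

The estimator is the density $f_u$ for which $u$ minimizes

$$j(u)=\frac12\|u\|^2+\gamma(u)-\frac1n\sum_{i=1}^n u(x_i).$$

Since $|\gamma(u+v)-\gamma(u)|\le\|v\|_\infty$, the functional $j$ is continuous on $H$.

### 2.1. Derivatives along a line.

Write $E_ug=\int_T g f_u\,dx$ and define

$$b(v;u)=(u,v)+E_uv-\frac1n\sum_{i=1}^n v(x_i),$$

$$a(v,w;u)=(v,w)+E_u\big[(v-E_uv)(w-E_uw)\big].$$

These are the forms $\langle\nabla j(u),v\rangle$ and $a(v,w;u)$ of [5]. The variance of $v$ lies between $0$ and $\|v\|_\infty^2$. Hence the local energy norm $\|v\|_u=a(v,v;u)^{1/2}$ satisfies

$$\|v\|\le\|v\|_u\le\sqrt\kappa\,\|v\|. \tag{2}$$

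**LEMMA 1.** *Let $u,v,w,z\in H$ and $u_s=u+sv$. Then, for all real $s$,*

$$\frac{d}{ds}j(u_s)=b(v;u_s),\qquad \frac{d}{ds}b(w;u_s)=a(v,w;u_s),$$

$$\left|\frac{d}{ds}a(w,z;u_s)\right|\le 2C_H^3\,\|v\|\,\|w\|\,\|z\|.$$

*Proof.* The functions involved are bounded and $T$ has finite measure, so we may differentiate under the integral sign arbitrarily often. Abbreviate $E=E_{u_s}$ and $\bar g=g-Eg$. Then

$$\frac{d}{ds}\gamma(u_s)=Ev,\qquad \partial_sf_{u_s}=\bar v f_{u_s},\qquad \frac{d}{ds}Ew=E[\bar v w]=E[\bar v\bar w].$$

This gives the two identities. Next, $\partial_s\bar w$ and $\partial_s\bar z$ are constant on $T$, and $E\bar w=E\bar z=0$. Thus only the density contributes to the derivative of $E[\bar w\bar z]$, which equals $E[\bar v\bar w\bar z]$. By the Cauchy–Schwarz inequality,

$$|E[\bar v\bar w\bar z]|\le 2\|v\|_\infty\,(E\bar w^2)^{1/2}(E\bar z^2)^{1/2}\le 2\|v\|_\infty\|w\|_\infty\|z\|_\infty.$$

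Now apply (1). ∎

### 2.2. A parabola below the functional.

Let $V\subset H$ be a closed subspace, for example a finite element space or $H$ itself. By (1), (2), and the Riesz representation theorem, there is exactly one $p\in V$ with

$$a(p,v;u)=-b(v;u),\qquad v\in V. \tag{3}$$

We call $p$ the *Newton correction at $u$ in $V$*. Taking $v=p$ gives

$$b(p;u)=-\|p\|_u^2. \tag{4}$$

**LEMMA 2.** *Let $p$ be the Newton correction at $u$ in $V$. Then*

$$j(u+v)-j(u)\ge\frac12\|v\|^2-\sqrt\kappa\,\|p\|_u\|v\|,\qquad v\in V. \tag{5}$$

*This has three consequences.*

(i) *For all $v\in V$ one has $j(u+v)\ge j(u)-\frac\kappa2\|p\|_u^2$.*

(ii) *If $v\in V$ and $j(u+v)\le j(u)$, then $\|v\|\le2\sqrt\kappa\,\|p\|_u$.*

(iii) *Suppose that $u^k\in V$ converges to $\hat u$, and that the Newton corrections $p^k$ at $u^k$ in $V$ satisfy $\|p^k\|_{u^k}\to0$. Then*

$$j(\hat u+v)\ge j(\hat u)+\frac12\|v\|^2,\qquad v\in V, \tag{6}$$

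*so $\hat u$ is the unique minimizer of $j$ in $V$.*

*Proof.* By Lemma 1 and (2), the second derivative of $s\mapsto j(u+sv)$ is at least $\|v\|^2$. Hence

$$j(u+v)-j(u)\ge b(v;u)+\frac12\|v\|^2.$$

By (3) and (2), $|b(v;u)|\le\|p\|_u\|v\|_u\le\sqrt\kappa\,\|p\|_u\|v\|$. This proves (5).

For (i), minimize the right-hand side of (5) over $\|v\|$. For (ii), note that it is positive when $\|v\|>2\sqrt\kappa\,\|p\|_u$. For (iii), apply (5) at $u^k$ with $v$ fixed and let $k\to\infty$. ∎

## 3. Convergence of the Newton–Galerkin method.

The iteration is

$$u^{k+1}=u^k+\lambda_kp^k,$$

where $p^k$, written $\delta u^k$ in [5], is the Newton correction at $u^k$ in the trial space. We put

$$\eta_k=\|p^k\|_{u^k},\qquad h_k=2C_H^3\eta_k.$$

Thus $\eta_k^2$ is the quantity $\epsilon_k$ of [5], and $\|p^k\|\le\eta_k$ by (2).

### 3.1. Global convergence with damping.

Define

$$t_k(\lambda)=\lambda-\frac{\lambda^2}{2}-\frac{h_k\lambda^3}{6},\qquad \lambda_k^{\max}=\frac{4}{1+\sqrt{1+8h_k/3}}.$$

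The polynomial $1-\lambda/2-h_k\lambda^2/6$ vanishes at $\lambda_k^{\max}$ and has slope at most $-1/2$ for $\lambda\ge0$. Therefore

$$t_k(\lambda)\ge\frac12\lambda\,(\lambda_k^{\max}-\lambda),\qquad 0\le\lambda\le\lambda_k^{\max}. \tag{7}$$

The next statement is [5, Thm. 2] with an explicit rate added. We have restored two relation signs which are missing from the step size conditions printed there.

**THEOREM 1.** *Let $V\subset H$ be a closed subspace, let $u^0\in V$, and let $p^k$ be the Newton correction at $u^k$ in $V$. If $0\le\lambda_k\le\lambda_k^{\max}$, then*

$$j(u^{k+1})\le j(u^k)-t_k(\lambda_k)\,\eta_k^2\le j(u^k). \tag{8}$$

*If there is a $\delta>0$ such that $\delta\le\lambda_k\le\lambda_k^{\max}-\delta$ for all $k$, then $j$ has a unique minimizer $u_V$ in $V$, the iterates converge to it, and*

$$\frac12\|u^k-u_V\|^2\le j(u^k)-j(u_V)\le\Big(1-\frac{\delta^2}{\kappa}\Big)^k\big(j(u^0)-j(u_V)\big). \tag{9}$$

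*Proof.* Let $\varphi(\lambda)=j(u^k+\lambda p^k)$. By Lemma 1 and (4),

$$\varphi'(0)=-\eta_k^2,\qquad \varphi''(0)=\eta_k^2,\qquad |\varphi'''|\le2C_H^3\|p^k\|^3\le h_k\eta_k^2.$$

Taylor's theorem and (7) give (8).

Under the second hypothesis, (7) and (8) yield

$$j(u^k)-j(u^{k+1})\ge\frac{\delta^2}{2}\eta_k^2. \tag{10}$$

By Lemma 2(i), $j$ is bounded below on $V$, so $\eta_k\to0$. For $l>k$ we have $j(u^l)\le j(u^k)$, and Lemma 2(ii) gives $\|u^l-u^k\|\le2\sqrt\kappa\,\eta_k$. The iterates thus form a Cauchy sequence. By Lemma 2(iii), their limit is the unique minimizer $u_V$.

The first inequality in (9) is (6). For the second, Lemma 2(i) shows that the right-hand side of (10) is at least $(\delta^2/\kappa)\,(j(u^k)-j(u_V))$. ∎

### 3.2. Quadratic convergence.

Now let $\lambda_k=1$. Denote by $\Delta u^k$ the Newton correction at $u^k$ in the whole space $H$. The Galerkin error $e^k=p^k-\Delta u^k$ satisfies

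$$a(e^k,v;u^k)=b(v;u^k)+a(p^k,v;u^k),\qquad v\in H, \tag{11}$$

which is the weak form of its definition in [5]. The accuracy condition of [5, Thm. 3] is

$$\|e^k\|_{u^k}\le\frac{\rho h_k}{h_k+\sqrt{4+h_k^2}}\,\eta_k.$$

It implies the accuracy condition in (12) below, so the following theorem contains that result. The trial space may be fixed or may change from step to step.

**THEOREM 2.** *Let $u^0\in H$ and $u^{k+1}=u^k+p^k$, where $p^k$ is the Newton correction at $u^k$ in a closed subspace $V_k\subset H$. Assume that, for some $\rho>0$,*

$$h_0\le\frac{2}{1+\rho}\qquad\text{and}\qquad \|e^k\|_{u^k}\le\frac{\rho h_k}{2+h_k}\,\eta_k\quad\text{for all }k. \tag{12}$$

*Then $j$ has a unique minimizer $u^*$ in $H$, the iterates converge to it, and*

$$\|p^{k+1}\|\le(1+\rho)\,C_H^3\,(1+C_H^2)\,\|p^k\|^2, \tag{13}$$

$$\|u^{k+1}-u^*\|\le4(1+\rho)\,C_H^3\,\kappa^{5/2}\,\|u^k-u^*\|^2. \tag{14}$$

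*Proof.* Fix $k$ and consider the real functions

$$\psi(s)=b(p^{k+1};u^k+sp^k),\qquad \chi(s)=a(p^{k+1},p^{k+1};u^k+sp^k).$$

By (4), $-\psi(1)=\chi(1)=\eta_{k+1}^2$. By (11), $\psi(0)+\psi'(0)=a(e^k,p^{k+1};u^k)$. Lemma 1 gives

$$|\psi''|\le h_k\eta_k\eta_{k+1},\qquad |\chi'|\le h_k\eta_{k+1}^2.$$

The second bound shows that $\|p^{k+1}\|_{u^k}^2=\chi(0)\le(1+h_k)\eta_{k+1}^2$. Taylor's theorem for $\psi$ and the Cauchy–Schwarz inequality now give

$$\eta_{k+1}^2=-\psi(1)\le\|e^k\|_{u^k}\sqrt{1+h_k}\;\eta_{k+1}+\frac12h_k\eta_k\eta_{k+1}.$$

With (12) it follows that

$$\eta_{k+1}\le\frac{h_k}{2}\left(1+\rho\,\frac{2\sqrt{1+h_k}}{2+h_k}\right)\eta_k\le(1+\rho)\,C_H^3\,\eta_k^2. \tag{15}$$

The last inequality is strict if $\eta_k>0$, because $2\sqrt{1+h}<2+h$ for $h>0$. Combining (15) with (2) proves (13).

Put $\theta_k=(1+\rho)C_H^3\eta_k$. Then $\theta_0\le1$ and $\theta_{k+1}\le\theta_k^2$, with strict inequality unless $\theta_k=0$. Hence $\theta_1<1$ and $\theta_k\le\theta_1^{2^{k-1}}$ for $k\ge1$. So $\sum_k\|p^k\|<\infty$, and the iterates have a limit $u^*$. Since $\rho h_k/2\le\theta_k\le1$, condition (12) also gives

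$$\|\Delta u^k\|_{u^k}\le\eta_k+\|e^k\|_{u^k}\le2\eta_k\to0.$$

By Lemma 2(iii) with $V=H$, the limit is the unique minimizer of $j$.

It remains to compare errors with corrections. Lemma 2(ii) with $V=H$ gives $\|u^{k+1}-u^*\|\le4\sqrt\kappa\,\eta_{k+1}$. Conversely, $b(\cdot\,;u^*)=0$ by minimality. Thus (4), the mean value theorem, Lemma 1, and (2) give

$$\eta_k^2=b(p^k;u^*)-b(p^k;u^k)\le\kappa\,\|u^k-u^*\|\,\eta_k.$$

Inserting these two bounds into (15) proves (14). ∎

One may also apply Theorem 2 with a fixed finite element space $V_h$ in the role of $H$. Then $e^k=0$, and the undamped method converges quadratically to the minimizer in $V_h$ from every $u^0\in V_h$ with $h_0<2$.

## 4. Well posedness and approximation.

Nothing in this section was used above. We show that the preparatory results of [5] can now be read off.

### 4.1. Existence, uniqueness, and differentiability.

We first check that the step size condition of Theorem 1 can always be met. Suppose only that $0\le\lambda_k\le\lambda_k^{\max}$. By (8) and Lemma 2(ii), $\|u^k-u^0\|\le2\sqrt\kappa\,\eta_0$. Since $|b(v;u)|\le(\|u\|+2C_H)\|v\|$, equation (4) gives

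$$\eta_k\le\|u^k\|+2C_H\le\|u^0\|+2\sqrt\kappa\,\eta_0+2C_H.$$

Hence $\lambda_k^{\max}\ge2\delta_0$ for a number $\delta_0>0$ which is independent of $k$ and of the chosen steps. For every $0<\delta\le\delta_0$, the interval $[\delta,\lambda_k^{\max}-\delta]$ therefore contains $\lambda_k^{\max}/2$.

**COROLLARY 1.** *In every closed subspace $V\subset H$ the functional $j$ has exactly one minimizer $u_V$. It is the only $u\in V$ such that $b(v;u)=0$ for all $v\in V$.*

*Proof.* Apply Theorem 1 with $u^0=0$ and $\lambda_k=\lambda_k^{\max}/2$. The equations are necessary by Lemma 1. They are sufficient by (5), since they mean that $p=0$. ∎

For $V=H$ this gives [5, Props. 3 and 4]. To recover [5, Thm. 1], define $F(u)\in H$ and the bounded operator $A(u)$ by $(F(u),w)=b(w;u)$ and $(A(u)v,w)=a(v,w;u)$. Apply Taylor's theorem and Lemma 1 to $s\mapsto b(w;u+sv)$, and take the supremum over $\|w\|\le1$. The result is

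$$\|F(u+v)-F(u)-A(u)v\|\le C_H^3\|v\|^2.$$

So $F$ is Fréchet differentiable with derivative $A(u)$.

Lemma 1 likewise gives $\|A(u+v)-A(u)\|\le2C_H^3\|v\|$, which is [5, eq. (25)]. The derivation printed there leaves out the product of the means in the covariance. Centering accounts for that term and confirms the constant.

### 4.2. The discretization error.

The limit in Theorem 1 is a quasi-optimal approximation of $u^*=u_H$. Estimates of this kind are classical for strongly monotone problems [17, sect. 5.3]. Error bounds for Ritz approximations of MAP estimators are also discussed in [18].

**COROLLARY 2.** *For every closed subspace $V\subset H$,*

$$\|u_V-u^*\|\le\sqrt{1+C_H^2}\;\inf_{v\in V}\|v-u^*\|.$$

*Proof.* Expand $j$ along lines through $u^*$, using Lemma 1, (2), and $b(\cdot\,;u^*)=0$. For $v\in V$ one obtains

$$\frac12\|u_V-u^*\|^2\le j(u_V)-j(u^*)\le j(v)-j(u^*)\le\frac\kappa2\|v-u^*\|^2.\qquad∎$$

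For example, let $\phi_i$, $i\in\{1,2,\dots\}^d$, be an orthonormal system in $L_2(T)$, and for $v=\sum_ic_i\phi_i$ put

$$\|v\|_{H^\sigma_{mix}}^2=\sum_i(i_1\cdots i_d)^{2\sigma}c_i^2.$$

Suppose that $H=H^\sigma_{mix}$ with this norm, that (1) holds, and that $u^*\in H^\tau_{mix}$ for some $\tau\ge\sigma$. Let $V$ be spanned by the $\phi_i$ with $\max_l i_l\le m$. Every omitted index satisfies $i_1\cdots i_d\ge m+1$. Truncating the series of $u^*$, as in [5, Thm. 4], and applying Corollary 2 gives

$$\|u_V-u^*\|_{H^\sigma_{mix}}\le\sqrt\kappa\,(m+1)^{-(\tau-\sigma)}\|u^*\|_{H^\tau_{mix}}.$$

## 5. Concluding remarks.

Under the embedding assumption (1), we obtained both convergence theorems of [5] from Taylor's theorem in one variable and elementary Hilbert space facts. Two reductions make the proof short. First, the centered third moment is bounded uniformly in $u$ and can be inserted directly into Taylor's formula. This replaces the operator estimates of [5] and avoids the differential inequalities of self-concordant analysis. Second, inequality (5) does the work of the existence theory, the level set conditions, and the identification of the limit.

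The argument also gives slightly more than the original statements. For a given margin $\delta$, the contraction factor in (9) is independent of the mesh, and the accuracy condition (12) is weaker than the one in [5]. The price is that the proof relies on the uniform bounds in (2) and Lemma 1. It therefore does not replace the general theories of [7, 8, 9, 10] for functionals which lack such bounds.
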